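# Borrowing against Reputation: Optimal commitment against followers with memory is undecidable, yet learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a repeated Stackelberg game in which followers respond to the leader's *reputation*, a weighted average of her commitments. Previous work on this model measures the leader against the best constant commitment. Since a reputation can be built up and then spent, we ask when a constant commitment is actually optimal. We show that this question is undecidable for **every** fading memory, that is, for every nonincreasing, summable sequence of weights that gives the past some weight. Remembering one earlier round is enough. The result holds for a single known follower type and games of a fixed size, under best responses with any tie-breaking rule and under quantal responses with any rationality constant. We then show that the optimum can nevertheless be learned. Against an adversarial sequence of followers with $K$ types and memory length $B$, the leader can guarantee $O(\sqrt{KBH})$ regret over $H$ rounds relative to the best time-varying plan for the realized type frequencies.

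## 1 Introduction

In a Stackelberg game (SG), a *leader* (she) commits to a mixed strategy and a *follower* (he) responds. Much of the model's appeal lies in its simplicity. Against a known, best-responding follower, the optimal commitment can be found with a few linear programs [2]. If the game is repeated against followers who consider only the current commitment, she should make that commitment in every round.

Hebbar and Langbort [1] observed that when a commitment is only an announced promise, a follower may judge the leader by her record. Their followers respond to a weighted average of her promises, and they asked how she can learn her optimal strategy. Their algorithm does asymptotically as well as the best constant commitment.

Once followers have memory, however, the optimal strategy need not be constant. The follower reacts to the leader's reputation, while she is paid according to her current commitment. We will see that keeping the two apart can multiply her payoff by nearly the length of his memory. This raises the following question.

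**Q:** When is a constant commitment optimal against followers with memory, and can the leader attain the true optimum when it is not?

One might hope for a criterion in terms of the payoff matrices, at least for short memories or smooth responses. We show that there is no algorithmic criterion for any fading memory. The second half of the question has a positive answer.

### 1.1 Road-map and Contributions

Section 2 recalls what we need about probabilistic automata, and Section 3 describes the model. Section 4 presents our results.

The main result, Theorem 4, is that optimality of a constant commitment is undecidable. One construction handles sliding windows, discounting and summable power laws, as well as weights that are not even computable. It covers both response models of [1]. Theorem 6 complements it with a no-regret algorithm for the time-varying benchmark, built from standard tools. Full proofs are in the appendices.

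### 1.2 Related Work

**Learning in Stackelberg Games.** Balcan et al. [3] introduced learning against an adversarial sequence of memoryless follower types. Hebbar and Langbort [1], following their work on history-averaged costs [4], added memory and obtained $O(\sqrt{BH})$ regret against quantal followers. These works compare against a constant decision.

**Exploiting History-Dependent Followers.** It is known that time-varying play can beat the Stackelberg value against learners [5, 7], and reputation cycles arise in economic models with limited records [6]. The lower bounds we know from the literature on planning against such opponents are NP-hardness results for a finite horizon [7, 8, 9]. Closest to our setting, Ahmadi et al. [7] study opponents who remember a bounded number of *pure* actions. There the long-run optimum is a maximum-mean cycle in a finite graph, and so is computable. We show that this fails when followers average announced mixed strategies.

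**Undecidability in Control.** Probabilistic automata have been used to prove undecidability for partially observed planning [10] and for products of matrices [11]. Those models can apply a chosen matrix to their state exactly. Our dynamics are a fixed scalar filter that blends all past rounds. Simulating an automaton despite this blending is the main technical step here.

**Online Learning with Memory.** Limiting changes of decision is the usual way to control memory effects [15, 16]. Our algorithm applies Follow-the-Lazy-Leader [14] to periodic plans. Competing with cycles goes back to work on deterministic Markov decision processes (e.g. [17]), and our benchmark is in the spirit of the empirical Bayes envelope [18].

## 2 Preliminaries on probabilistic automata

A probabilistic automaton with $d$ states and $R$ letters consists of rational column-stochastic $d\times d$ matrices $A_1,\dots,A_R$, a rational initial distribution $u$, and an indicator $f\in\{0,1\}^d$ of the accepting states. It accepts the word $r_1\cdots r_n$ with probability $f^\top A_{r_n}\cdots A_{r_1}u$.

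**Theorem 1** (Claus and Neary; see [12, Theorem 5]). *For automata with 9 states and 5 letters, it is undecidable whether some word is accepted with probability greater than $1/9$.*

We use the following consequence. Its gap comes from the amplification of Gimbert and Oualhadj [13].

**Proposition 2.** *There are fixed $d$ and $R$ such that no algorithm distinguishes the following cases for automata with $d$ states, $R$ letters and $A_r^2=A_r$ for all $r$:*

- *YES: some word is accepted with probability greater than $9/10$.*
- *NO: every word, including the empty one, is accepted with probability at most $1/2$.*

## 3 Problem Setup

We follow the notation of [1]. Let $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the probability simplex in $\mathbb R^n$.

### 3.1 Single-shot Stackelberg game

The leader has payoff matrix $U\in\mathbb R_{\ge0}^{N\times M}$, with largest entry $\overline U$. A follower of type $k\in[K]$ has matrix $V^k$ and responds to $z\in\Delta_N$ with $y^k(z)\in\Delta_M$. There are two response models.

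- **Best response.** $y^k(z)$ maximizes $z^\top V^ky$, with ties broken by an arbitrary fixed rule.
- **Quantal response.** $y^k_i(z)$ is proportional to $\exp(\eta\langle V^k_i,z\rangle)$, where $V_i^k$ is the $i$th column and $\eta>0$.

We write $\mathcal Y(z)=[y^1(z),\dots,y^K(z)]$. Quantal responses satisfy $\|y^k(z)-y^k(z')\|_1\le L\|z-z'\|_\infty$, where $L=2\eta\max_k\|V^k\|_1$ [1].

### 3.2 Repeated SG against followers with memory

In round $t$ the leader commits to $x^t\in\Delta_N$. Her reputation is

$$z^t=\frac1{b_t}\sum_{s=0}^{t-1}a_sx^{t-s},\qquad b_t=\sum_{s=0}^{t-1}a_s.\tag{1}$$

She earns $(x^t)^\top U\mathcal Y(z^t)g^t$, where the basis vector $g^t\in\mathbb R^K$ indicates the follower's type. An oblivious adversary chooses the types, and each is revealed after its round. Let $G^t=g^1+\dots+g^t$.

We call the weights a **fading memory** if

$$1=a_0\ge a_1\ge a_2\ge\dots\ge0,\qquad a_1>0,\qquad b:=\sum_{s\ge0}a_s<\infty.$$

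A *plan* is a sequence of commitments. For type frequencies $\mu\in\Delta_K$, define

$$\mathrm{OPT}_H(\mu)=\sup_{x^1,\dots,x^H}\sum_{t=1}^H(x^t)^\top U\mathcal Y(z^t)\mu,$$

$$\mathrm{Stat}(\mu)=\sup_x x^\top U\mathcal Y(x)\mu,\qquad \mathrm{Dyn}(\mu)=\limsup_{H\to\infty}\frac{\mathrm{OPT}_H(\mu)}H.$$

We omit $\mu$ when $K=1$. Clearly $\mathrm{Dyn}\ge\mathrm{Stat}$, with equality for memoryless followers. With memory, the gap can be large.

**Claim 3 (Gain from cycling).** *Suppose a best-responding follower averages the last $B\ge2$ commitments. For every $\tau>1/B$ there is a game with leader payoffs in $\{0,1\}$, $\mathrm{Stat}\le\tau$ and $\mathrm{Dyn}=1$.*

The benchmark in [1] is $H\cdot\mathrm{Stat}(G^H/H)$. We replace it with the best plan for the same frequencies:

$$\mathrm{Regret}_D(H)=\mathrm{OPT}_H(G^H/H)-\sum_{t=1}^H(x^t)^\top U\mathcal Y(z^t)g^t.$$

Our question now splits into two problems.

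**P1:** *Given a game with rational payoffs, decide whether $\mathrm{Dyn}>\mathrm{Stat}$.*

**P2:** *Choose commitments online so that $\mathbb E[\mathrm{Regret}_D(H)]\le o(H)$.*

## 4 Main Results

### 4.1 Planning against followers with memory

**Theorem 4.** *Fix any fading memory. Fix either best responses, with any tie-breaking rule, or quantal responses, with any $\eta>0$. Then there are $N$ and $M$ such that **P1** is undecidable for $N\times M$ games with one follower type.*

*More precisely, there are a constant $C$ and an algorithm that turns each automaton of Proposition 2 into such a game, with a known rational value of $\mathrm{Stat}$, so that:*

- *in the NO case, $\mathrm{OPT}_H\le H\cdot\mathrm{Stat}+C$ for every $H$;*
- *in the YES case, $\liminf_H\mathrm{OPT}_H/H>\mathrm{Stat}$.*

**Proof Sketch:** The game offers the leader a small *loan*, which pays her immediately and leaves a debt in her reputation. To avoid a fine, she must roll the debt over in geometrically growing amounts. The debt is distributed over the automaton's states, and each rollover applies a letter of her choice. She may settle for free once most of it lies on accepting states.

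The follower can check a rollover only against a blend of all earlier rounds. Three facts deal with this.

1. Geometric growth makes the relative effect of older history summable. It also means that cheating enough to matter costs more than the loan pays.
2. After a change of variables, the rounds of the current run enter with positive coefficients. Blending therefore produces mixtures of genuine runs, which cannot be accepted in the NO case.
3. The letters are idempotent. In the YES case the leader can execute a chosen word despite the blending, by repeating each letter many times.

Appendix B gives the full proof. $\square$

**Corollary 5 (Standard memories).** *Under either response model, it is undecidable whether a constant commitment is asymptotically optimal, and whether $\mathrm{Dyn}$ exceeds a given rational number, for each of the following:*

1. *a window of any length $B\ge2$;*
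2. *discounting, $a_s=\gamma^s$, with any $\gamma\in(0,1)$;*
3. *a power law, $a_s=(s+1)^{-c}$, with any $c>1$.*

Among nonincreasing summable weights the picture is thus complete. If $a_1=0$, the answer to **P1** is always no. If $a_1>0$, however small, **P1** is undecidable. The smoothness of quantal responses, which drives the learning result of [1], does not help here.

### 4.2 Learning against followers with memory

We now turn to **P2**. The cost of changing plans is measured by

$$\Psi_H=\sum_{n=1}^H\omega\Big(\frac1b\sum_{s\ge n}a_s\Big),\qquad \omega(r)=\max_k\sup_{\|z-z'\|_\infty\le r}\tfrac12\|y^k(z)-y^k(z')\|_1.$$

Extend a plan $\pi=(\pi^1,\dots,\pi^H)$ periodically in both directions. Its steady-state reputations and its average payoffs against the $K$ types are

$$\bar z^i=\frac1b\sum_{s\ge0}a_s\pi^{i-s},\qquad J(\pi)=\frac1H\sum_{i=1}^H\mathcal Y(\bar z^i)^\top U^\top\pi^i\in[0,\overline U]^K.$$

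Let the oracle $\mathbb O_\epsilon(G)$ return a plan that maximizes $\langle J(\pi),G\rangle$ to within $\epsilon$.

**Theorem 6.** *Let $\nu=\sqrt{K/(2H(1+\Psi_H))}$. Independently draw $\sigma$ uniformly from $[0,1/\nu)^K$ and $\theta$ uniformly from $[H]$. Let $\tilde G^t$ be the unique point of the grid $\sigma+\nu^{-1}\mathbb Z^K$ in $G^t+[0,1/\nu)^K$. In round $t$, commit to entry $t+\theta$ of the periodic plan $\pi_t=\mathbb O_\epsilon(\tilde G^{t-1})$. Then*

$$\mathbb E[\mathrm{Regret}_D(H)]\le4\overline U\sqrt{KH(1+\Psi_H)}+\epsilon(H+1).$$

**Proof Sketch:** The random shift makes a plan's expected steady-state payoff equal to $\langle J(\pi),g^t\rangle$ in every round. What remains is a linear online problem in $K$ dimensions. The grid changes the plan with probability at most $\nu$ per round, and each change costs at most $\overline U\Psi_H$. See Appendix A.3. $\square$

**Corollary 7 (Bounded Memory).** *Take $\epsilon\le\overline U/\sqrt H$. The expected regret is at most:*

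1. *$O(\overline U\sqrt{KBH})$ for memory length $B$, under either response model;*
2. *$O\big(\overline U\sqrt{KH\log(2+L)/(1-\gamma)}\big)$ for quantal followers who discount by $\gamma$;*
3. *$o(H)$ for quantal followers with any fading memory.*

The benchmark cannot be raised further. If types are drawn independently from $\mu$, then $g^t$ is independent of $x^1,\dots,x^t$, so every algorithm earns at most $\mathrm{OPT}_H(\mu)$ in expectation. Hence a guarantee of $H\Phi(G^H/H)-o(H)$ on all type sequences, with $\Phi$ continuous, forces $\Phi\le\mathrm{Dyn}$.

### 4.3 Computational aspects

The two theorems are compatible because learning needs only approximate planning.

**Claim 8.** *For every $h$, we have $|\mathrm{Dyn}(\mu)-\mathrm{OPT}_h(\mu)/h|\le\overline U\Psi_h/h$.*

Consider quantal followers with rational $\eta$ and either a window or a rational discount factor. Grid search then implements $\mathbb O_\epsilon$, and it approximates $\mathrm{Dyn}$ and $\mathrm{Stat}$ to any accuracy. For these followers, Theorem 4 therefore cannot be strengthened to a fixed gap. It implies instead that no positive computable function of the game bounds the nonzero gains $\mathrm{Dyn}-\mathrm{Stat}$ from below.

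## 5 Limitations and Future work

Theorem 4 concerns exact asymptotic optimality. Its games have fixed but large size, and we do not know the smallest size at which undecidability begins. The proof uses both monotonicity and summability of the weights.

Theorem 6 assumes that types are revealed, and its oracle is expensive. It gives no sublinear bound for discontinuous best responses when infinitely many weights are positive. Natural next steps are to handle feedback consisting only of the followers' actions, and to find classes of games in which good plans can be computed efficiently.

## A Proofs for Various Results

### A.1 Proof of Proposition 2

Take an automaton from Theorem 1, and let it start in a new accepting sink with probability $7/16$. This moves the threshold from $1/9$ to $1/2$. Write $p(w)$ for the resulting acceptance probability.

Next add two letters, one that ends a word and one that ends a block of words. The new automaton runs the old one afresh on each completed word. It also tosses a fair coin at the outset.

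- On heads, it accepts exactly when some completed block had all its words accepted.
- On tails, it rejects exactly when some completed block had all its words rejected.

This takes a fixed number of states. Let $P_i$ and $P_i'$ be the products of $p(w)$ and of $1-p(w)$ over block $i$. The acceptance probability is

$$\tfrac12\Big(1-\prod_i(1-P_i)\Big)+\tfrac12\prod_i(1-P'_i).$$

If $p\le1/2$ everywhere, then $P_i\le P'_i$ and this is at most $1/2$. If $p(w)>1/2$, it tends to 1 on inputs consisting of $2^n$ blocks of $n$ copies of $w$.

Finally, double the state space. Replace each $A_r$ by $(v,v')\mapsto(0,v'+A_rv)$, and add a letter $(v,v')\mapsto(v+v',0)$. Start from $(u,0)$ and accept according to $(f,f)$. All these maps are stochastic and idempotent. Every reachable vector has the form $(Au,0)$ or $(0,Au)$ for a product $A$ of the previous matrices, and every product occurs. The set of acceptance probabilities is therefore unchanged. $\square$

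### A.2 Proof of Claim 3

Index the leader's actions by $\mathbb Z_{B+1}$. For each $j$, the follower can *trust $j$*, with utility $-z_{j+1}$, or *refuse $j$*, with utility $-z_{j+1}+z_j-\tau$. The leader earns 1 if she plays $j$ and he trusts $j$, and 0 otherwise.

Trusting $j$ is a best response only if $z_j\le\tau$, so $\mathrm{Stat}\le\tau$. Now let her play action $t\bmod(B+1)$ in round $t$. For $t\ge B$, her reputation puts mass $1/B$ on every action except $t+1$. The unique best response is to trust $t$, and she earns 1. $\square$

### A.3 Proof of Theorem 6

**Lemma 9.** *Suppose two commitment sequences agree on a stretch of at most $h$ consecutive rounds. Their earlier histories may differ and may be finite or infinite. Against the same types, their total payoffs on that stretch differ by at most $\overline U\Psi_h$.*

**Proof:** Let $t$ be the $n$th round of the stretch. Both reputations dominate $b^{-1}\sum_{s<n}a_sx^{t-s}$ coordinatewise, and both have total mass 1. They therefore differ by at most $r=b^{-1}\sum_{s\ge n}a_s$ in each coordinate. Since the entries of $U$ lie in $[0,\overline U]$, the payoffs differ by at most $\overline U\omega(r)$. Sum over $n$. $\square$

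Apply the be-the-leader inequality [14], in the approximate form proved in [1], to the sequence $\sigma,g^1,\dots,g^H$. It gives

$$\sum_{t=1}^H\langle J(\mathbb O_\epsilon(G^t+\sigma)),g^t\rangle\ge\sup_\pi\langle J(\pi),G^H\rangle-\overline U\|\sigma\|_1-\epsilon(H+1).$$

The point $\tilde G^t$ has the same law as $G^t+\sigma$, and $\Pr(\tilde G^t\ne\tilde G^{t-1})\le\nu$. Hence

$$\mathbb E\sum_t\langle J(\pi_t),g^t\rangle\ge\sup_\pi\langle J(\pi),G^H\rangle-\overline U\Big(\frac K{2\nu}+\nu H\Big)-\epsilon(H+1).$$

The plans $\pi_t$ do not depend on $\theta$. The left side is thus what the leader would earn in expectation if her reputation were always the steady-state reputation of her current plan.

The expected number of maximal stretches with an unchanged plan is at most $1+\nu H$. By Lemma 9, each stretch costs her at most $\overline U\Psi_H$. The same lemma gives $\sup_\pi\langle J(\pi),G^H\rangle\ge\mathrm{OPT}_H(G^H/H)-\overline U\Psi_H$. Therefore

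$$\mathbb E[\mathrm{Regret}_D(H)]\le\overline U\Big(\frac K{2\nu}+\nu H(1+\Psi_H)+2\Psi_H\Big)+\epsilon(H+1).$$

Substitute $\nu$ and use $\Psi_H\le H$. $\square$

### A.4 Proofs of Corollary 7 and Claim 8

For memory length $B$, we have $\Psi_H\le B-1$, because $\omega\le1$ and $\omega(0)=0$. For quantal responses, $\omega(r)\le\min\{1,Lr\}$. This gives $\Psi_H=o(H)$ for every fading memory. Under discounting it gives

$$\Psi_H\le\int_0^\infty\min\{1,L\gamma^s\}\,ds\le\frac{1+\ln\max\{1,L\}}{1-\gamma}.$$

For Claim 8, cut a plan into blocks of length $h$. By Lemma 9, each block earns at most $\mathrm{OPT}_h(\mu)+\overline U\Psi_h$. Conversely, repeating a nearly optimal $h$-round plan earns at least $\mathrm{OPT}_h(\mu)-\overline U\Psi_h$ per block, up to an arbitrarily small loss. $\square$

## B Proof of Theorem 4

We first define the leader's actions and a system of linear tests on her reputation. We then analyze these tests, and finally build followers who enforce them.

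Throughout, $|\cdot|$ is the $\ell_1$ norm, $\alpha=a_1$, and $Z^t=b_tz^t$. Thus $1\le|Z^t|\le b$. Fix:

- an integer $\Lambda\ge5/\alpha$;
- a rational $\tau$ with $1<\tau b\le1+\alpha/4$;
- an even $m\ge2$ with $\sum_{s\ge m/2}a_s<\tau b-1$;
- a small rational $\delta\in(0,1)$, chosen in B.3.

These constants, and those chosen later, do not depend on the automaton. They are built into the reduction, which therefore needs no access to the weights.

### B.1 Modes and tests

The leader's actions are partitioned into *modes*. One mode is *idle*. The others are pairs consisting of a *phase* $\phi\in\mathbb Z_m$ and an *instruction*. The instruction is *start*, *step $r$* for some $r\in[R]$, *settle*, or *rest*.

Every mode has its own *blank* action. In addition, a start mode has a *loan* action, a step mode has $d$ *data* actions (one per automaton state), and a settle mode has a *receipt* action.

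For a nonnegative vector $Z$ indexed by actions, we use the following notation.

- $Z[j]$ and $Z[\phi]$ are its masses on mode $j$ and on phase $\phi$.
- $\lambda_\phi(Z)$ is its loan mass in phase $\phi$, and $\lambda(Z)=\sum_\phi\lambda_\phi(Z)$.
- $\rho(Z)$ is its total receipt mass.
- $W_\phi(Z)\in\mathbb R^d$ lists its data masses in phase $\phi$, summed over the step instructions.

The *debt* is $W(Z)=\lambda(Z)u+\sum_\phi W_\phi(Z)$.

The idle mode has one test: the mass outside the idle mode is at most 0. Every other mode $j$, with phase $\phi$, has the *clock tests*

$$Z[\phi]\le\tau|Z|,\qquad Z[j]\ge\tfrac23\tau|Z|,\qquad Z[\phi+s]\le\tfrac13\tau|Z|\quad(1\le s\le m/2).$$

It also has the test belonging to its instruction:

$$\begin{aligned}
\text{start:}\quad&|W(Z)|+\rho(Z)\le(1+\delta)\lambda_\phi(Z),\\
\text{step }r\text{:}\quad&W_\phi(Z)=\Lambda(I+A_r)\big(W(Z)-W_\phi(Z)\big),\\
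\text{settle:}\quad&f^\top W(Z)\ge\tfrac34|W(Z)|,\\
\text{rest:}\quad&|W(Z)|\le\rho(Z).
\end{aligned}$$

Count the vector equation as $2d$ inequalities. Every test then reads $\ell(Z)\le0$ for a rational linear form $\ell$, with coefficients bounded independently of the automaton. Let $\mathcal L_j$ be the set of tests of mode $j$, and let $\mathcal L$ be their disjoint union. Define the violations

$$v_j(Z)=\sum_{\ell\in\mathcal L_j}\max\{\ell(Z),0\},\qquad F_t=\sum_jx^t[j]\,v_j(Z^t).$$

**Lemma 10.**

*(i) There is a constant $C_0$, depending only on the weights, such that for $p\in\{1,2\}$ and all $H$,*

$$\sum_{t\le H}\lambda(x^t)^p\le C_0+C_0\sum_{t\le H}F_t^p.\tag{2}$$

*This holds for every constant plan and, in the NO case, for every plan.*

*(ii) In the YES case there is $\lambda_0>0$ with the following property. For every $\zeta\in(0,1/2)$ there are a plan and numbers $\zeta_t>0$, both periodic with the same period, such that:*

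- *$x^t$ is supported on one mode of phase $t\bmod m$, with mass at least $1/2$ on its blank action;*
- *a loan of mass $\lambda_0$ is taken once per period;*
- *the $\zeta_t$ sum to at most $\zeta$ over a period, and $F_t<\zeta_t$ for all large $t$.*

We prove this in B.2–B.4.

### B.2 Preliminaries for Lemma 10

**Each round has one mode.** If $|Z|\ge1$ and $j\ne j'$, then $\max\{v_j(Z),v_{j'}(Z)\}\ge\tau/9$. There are three cases.

- If the modes share a phase $\phi$, then $\frac43\tau|Z|-v_j-v_{j'}\le Z[\phi]\le\tau|Z|+v_j$.
- If their phases differ, we may assume that the phase of $j'$ is at most $m/2$ ahead. Then $\frac23\tau|Z|-v_{j'}\le Z[j']\le\frac13\tau|Z|+v_j$.
- If $j$ is idle, then $\frac23\tau|Z|-v_{j'}\le Z[j']\le v_j$.

Define the mode $j_t$ of round $t$ to be a minimizer of $v_j(Z^t)$. Its *error* is

$$e_t=v_{j_t}(Z^t)+1-x^t[j_t]\le(1+9/\tau)F_t.\tag{3}$$

The inequality holds because $F_t\ge v_{j_t}(Z^t)$ and every other mode has violation at least $\tau/9$.

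**Repeating a phase is costly.** Suppose $j_{t-1}$ and $j_t$ have the same phase $\phi$. Then

$$x^t[j_t]+\alpha x^{t-1}[j_{t-1}]\le Z^t[\phi]\le1+\alpha/4+v_{j_t}(Z^t),$$

and so

$$e_{t-1}+e_t\ge3\alpha/4.\tag{4}$$

**Blending has positive coefficients.** The step tests lead to a recursion with some negative terms. The next lemma removes them.

**Lemma 11.** *Let $P_i=\Lambda(I+A_{r_i})$. Suppose that for $i\ge0$,*

$$w_i=\sum_{l=0}^{i-1}a_{i-l}M_{il}w_l+\xi_i,\tag{5}$$

*where $M_{il}\in\{P_i,-I\}$ and $M_{i,i-1}=P_i$. Then $w_i=\sum_{h\le i}2^{i-h}D_h$, where*

$$D_i=\sum_{h<i}(\beta_{ih}I+\beta'_{ih}A_{r_i})D_h+\xi_i,\qquad 2^{i-h}\le\beta_{ih}\le\beta'_{ih}\le\Lambda2^{i-h}.\tag{6}$$

*The coefficients do not depend on the inputs $\xi_i$.*

**Proof:** Set $D_0=w_0$ and $D_i=w_i-2w_{i-1}$. Substitution gives the recursion in (6), with

$$\beta'_{ih}=\Lambda\sum_{\substack{h\le l<i\\M_{il}=P_i}}a_{i-l}2^{l-h},\qquad \beta_{ih}=\beta'_{ih}-\sum_{\substack{h\le l<i\\M_{il}=-I}}a_{i-l}2^{l-h}-2^{i-h}.$$

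The upper bounds follow from $a_s\le1$. The term $l=i-1$ gives $\beta'_{ih}\ge5\cdot2^{i-1-h}$. The subtracted sum involves only $l\le i-2$, so it is at most $2^{i-1-h}$. Hence $\beta_{ih}\ge(5-1-2)2^{i-1-h}=2^{i-h}$. $\square$

The $A_r$ preserve the mass of nonnegative vectors. Nonnegative inputs therefore give $D_i\ge0$ and

$$|D_i|\ge\sum_{h<i}(\beta_{ih}+\beta'_{ih})|D_h|\ge4|D_{i-1}|,\tag{7}$$

where the first inequality is an equality if $\xi_i=0$.

### B.3 Proof of Lemma 10(i)

**Constant plans.** Here $Z^t=b_tx$, so we may take $j_t$ constant. If it is idle, then $\lambda(x)\le e_t$. Otherwise (4) gives $\lambda(x)\le1\le\frac4{3\alpha}(e_{t-1}+e_t)$ for $t\ge2$. In both cases (2) follows from (3).

**The NO case.** Let $\mathcal C$ be the convex cone generated by the vectors $Au$, where $A$ ranges over all products of letters, including $I$. The cone is invariant under every $A_r$, and $f^\top c\le|c|/2$ for all $c\in\mathcal C$.

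Let $t$ be a start round, and let $t'\le H$ be the first later round that is not a step round. We claim that

$$\lambda(x^t)\le\frac{\lambda(Z^t)+\lambda(Z^{t'})}{4b}+\frac1\delta\sum_{s=t}^{t'}2^{t-s}e_s.\tag{8}$$

Suppose not. Renumber the rounds so that $t=0$ and $t'=n$, and put $\lambda_0=\lambda(x^0)>0$. Then $\lambda(Z^0)$ and $\lambda(Z^n)$ are less than $4b\lambda_0$, and

$$E_i:=\delta\lambda_0+e_0+\dots+e_i\le2^{i+1}\delta\lambda_0\qquad(0\le i\le n).\tag{9}$$

Below, $O(\cdot)$ bounds the $\ell_1$ norm, with constants that depend only on $\alpha$, $b$ and $\Lambda$.

*Older history.* Let $Y^i$ be the contribution to $Z^i$ from rounds before 0. The weights are nonincreasing, so $0\le Y^i\le Y^0\le Z^0$. By the start test, the data and receipt mass of $Y^i$ is at most $\delta\lambda(Z^0)+e_0=O(\delta\lambda_0)$.

*The step rounds.* Put $w_i=W(x^i)$, so that $w_0=\lambda_0u+O(e_0)$. Fix $1\le i<n$. Let round $i$ have phase $\phi$ and letter $r_i$, and let $S$ be the set of rounds in $\{1,\dots,i\}$ with phase $\phi$.

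Each $x^l$ has mass at most $e_l$ outside its own mode. So for $0\le l\le i$, the vector $W_\phi(x^l)$ equals $w_l+O(e_l)$ if $l\in S$, and is $O(e_l)$ otherwise. The step test now reads

$$\sum_{l\in S}a_{i-l}w_l=P_i\Big(\lambda(Y^i)u+\sum_{0\le l<i,\ l\notin S}a_{i-l}w_l\Big)+O(E_i).$$

This has the form (5), with $M_{il}=-I$ for $l\in S$ and $M_{il}=P_i$ otherwise. If $i-1\in S$, we replace $M_{i,i-1}$ by $P_i$. The resulting change is at most $2\Lambda+1$, which is $O(E_i)$ by (4). Lemma 11 therefore applies, with

$$\xi_0=\lambda_0u+O(E_0),\qquad \xi_i=\lambda(Y^i)P_iu+O(E_i).$$

*The debt stays close to the cone.* Split $D_i=D_i'+D_i''$, where $D'$ is driven by the main terms of these inputs and $D''$ by their errors. By (6) and (7), $D'_i\in\mathcal C$ and $|D'_i|\ge4^i\lambda_0$. Stochastic matrices do not increase the $\ell_1$ norm, so (6) and (7) also give

$$\frac{|D''_i|}{|D'_i|}\le\max_{h<i}\frac{|D''_h|}{|D'_h|}+\frac{O(E_i)}{4^i\lambda_0},$$

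where the empty maximum is 0. By (9), the last terms sum to $O(\delta)$. Thus, for every $i<n$,

$$w_i=c_i+O(\delta|c_i|),\qquad c_i\in\mathcal C,\qquad|c_i|\ge4^i\lambda_0.\tag{10}$$

*The final round.* Let $c=\lambda(Y^n)u+\sum_{l<n}a_{n-l}c_l\in\mathcal C$. Then $|c|\ge\alpha4^{n-1}\lambda_0$, so $E_n=O(\delta|c|)$. Unless round $n$ is a start round, $|W(x^n)|\le e_n$ and hence $W(Z^n)=c+O(\delta|c|)$. We consider each possible mode.

- *Settle.* The test gives $\frac34|c|\le f^\top c+O(\delta|c|)\le(\frac12+O(\delta))|c|$.
- *Rest.* None of the rounds $0,\dots,n$ is a settle round, so $\rho(Z^n)=O(E_n)$. The test gives $|c|=O(\delta|c|)$.
- *Idle.* The test gives $|W(Z^n)|\le e_n$, so again $|c|=O(\delta|c|)$.
- *Start, with phase $\phi$.* Since $Z^n\ge\alpha x^{n-1}$, the test gives
$$\alpha\big(|w_{n-1}|-\lambda_\phi(x^{n-1})\big)\le\delta\lambda(Z^n)+e_n=O(E_n).$$
If $j_{n-1}\ne j_n$, then $\lambda_\phi(x^{n-1})\le e_{n-1}$. Otherwise it is $O(E_n)$ by (4). Hence $|w_{n-1}|=O(2^n\delta\lambda_0)$, whereas (10) gives $|w_{n-1}|\ge(1-O(\delta))4^{n-1}\lambda_0$.

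Fix $\delta$ so small that each case is a contradiction. This proves (8).

*Summing over loans.* In a round that is not a start round, $\lambda(x^t)\le e_t$. At most one start round has no corresponding $t'\le H$, and the map $t\mapsto t'$ is injective on the others.

Now take $\ell_p$ norms over $t\le H$. Young's inequality gives $\|\lambda(Z^\cdot)\|_p\le b\|\lambda(x^\cdot)\|_p$, so (8) yields

$$\|\lambda(x^\cdot)\|_p\le1+\tfrac12\|\lambda(x^\cdot)\|_p+\tfrac2\delta\|e\|_p.$$

Together with (3), this proves (2). $\square$

### B.4 Proof of Lemma 10(ii)

**One run.** Take a word of length $q$ that is accepted with probability greater than $9/10$. Repeat each of its letters $g^2$ times to obtain $r_1,\dots,r_{n-1}$, where $n=qg^2+1$.

Define $w_0,\dots,w_{n-1}$ by (5), with $\xi_0=\lambda_0u$ and all other inputs zero. Take $M_{il}=-I$ exactly when $l\ge1$ and $l\equiv i\pmod m$. By Lemma 11, every $w_i$ is nonnegative. Choose $\lambda_0$ so that $\sum_i|w_i|=1/2$.

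We show that $W^*=\sum_{l<n}a_{n-l}w_l$ passes the settle test when $g$ is large. Write $W^*=\sum_{h<n}\kappa_hD_h$, where $\alpha2^{n-1-h}\le\kappa_h\le2^{n-h}$. Consider the following random walk from $n$ down to 0.

- From $n$, it jumps to $h$ with probability $\kappa_h|D_h|/|W^*|$.
- From $1\le i<n$, it jumps to $h$ and records $I$ with probability $\beta_{ih}|D_h|/|D_i|$. It jumps to $h$ and records $A_{r_i}$ with probability $\beta'_{ih}|D_h|/|D_i|$.

By (6), $W^*/|W^*|=\mathbb E[Au]$, where $A$ is the product of the recorded matrices with larger indices on the left.

By (7) and $\Lambda\ge5/\alpha$, a jump of length $s$ from any point has probability at most $2\Lambda2^{-s}$. So some jump exceeds $g$ with probability at most $2\Lambda n2^{-g}$. If none does, the walk visits each block of repeated letters at least $g$ times.

Given the path, each visit independently records its letter with probability at least $1/2$, since $\beta_{ih}'\ge\beta_{ih}$. With probability at least $1-(2\Lambda n+q)2^{-g}$, every block thus records its letter at least once. By idempotence, $A$ is then the product for our word. Fixing $g$ large gives $f^\top W^*\ge\frac34|W^*|$.

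**The periodic plan.** Let the period $T$ be a large multiple of $m$, and use phase $t\bmod m$ in round $t$. Number the rounds within a period from 0.

- In round 0, play start with loan mass $\lambda_0$.
- In round $i$, for $1\le i<n$, play step $r_i$ with data $w_i$.
- In round $n$, play settle with receipt mass $1/2$.
- In all other rounds, play rest.

The remaining mass always goes on the current mode's blank action.

The clock tests hold for all large $t$. Indeed, the current mode has mass at least $1\ge\frac23\tau b$. The current phase has mass at most $1+\sum_{s\ge m}a_s$, which is less than $\tau b_t$ once $b_t$ is close to $b$. Each of the next $m/2$ phases has mass at most $\sum_{s\ge m/2}a_s<1/4<\frac13\tau b_t$.

The rest test holds in every rest round. Each period's receipt is more recent than its loan and data and has the same total mass, and the weights are nonincreasing.

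In rounds $0,\dots,n$, the contribution of the current period satisfies the instruction tests by construction. These tests ignore blank actions, and earlier periods contribute non-blank mass at most $\sum_{s\ge T-n}a_s$. For large $T$, we therefore have $F_t<\zeta/(2n+2)$ in these rounds. Take this value as $\zeta_t$ there, and take $\zeta_t=\zeta/(2T)$ elsewhere. $\square$

### B.5 From tests to games

Below we add extra blank actions to the modes. The tests treat them like the original blanks, so Lemma 10 still applies. The fine $\Gamma$ is a large integer, chosen last. The letter $C$ denotes constants independent of $\Gamma$ and of the automaton. We allow negative leader payoffs, since adding a constant to $U$ shifts all per-round values equally.

**Best responses.** Give each mode an extra blank action called *slack*, and let $\operatorname{sl}(z)$ be the total slack mass. The follower's actions are the subsets $S\subseteq\mathcal L$, with utility

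$$\sum_{\ell\in S}\big(\ell(z)-\operatorname{sl}(z)\big).$$

Every pure best response contains all tests with $\ell(z)>\operatorname{sl}(z)$ and none with $\ell(z)<\operatorname{sl}(z)$. The leader receives 1 for a loan action and pays $\Gamma$ for a slack action. She is also fined $\Gamma$ whenever $S$ contains a test of her action's mode.

Let $\varphi_t$ be the probability of a fine in round $t$. A mode that is not fined has $v_j(Z^t)\le|\mathcal L|\operatorname{sl}(Z^t)$, and every mode has $v_j(Z^t)\le C$. Hence $F_t\le C(\operatorname{sl}(Z^t)+\varphi_t)$. Since $\sum_t\operatorname{sl}(Z^t)\le b\sum_t\operatorname{sl}(x^t)$, her total payoff is at most

$$\sum_t\lambda(x^t)-\frac\Gamma C\sum_tF_t.$$

For large $\Gamma$, inequality (2) with $p=1$ bounds this by $C_0$. The bound holds for all constant plans, so $\mathrm{Stat}\le0$. In the NO case it holds for all plans. Playing idle with arbitrarily little slack avoids every fine, so $\mathrm{Stat}=0$.

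In the YES case, take the plan of Lemma 10(ii) and move mass $\zeta_t$ from blank to slack in round $t$. For large $t$, every test of the played mode satisfies $\ell(Z^t)\le F_t<\zeta_t\le\operatorname{sl}(Z^t)$. No best response fines her, however ties are broken. Each late period earns at least $\lambda_0-\Gamma\zeta$, which is positive for small $\zeta$.

**Quantal responses.** For each test $\ell$, give its mode two extra blank actions $\ell^+$ and $\ell^-$. Fix an integer $\kappa\ge4b|\mathcal L|/\eta$, and put

$$s_\ell(z)=\kappa(z_{\ell^+}-z_{\ell^-}),\qquad\chi(s)=e^{\eta s}-1,$$

$$Q_j(z)=\chi(\lambda(z))^2-\Gamma\sum_{\ell\in\mathcal L_j}\Big(\chi(\ell(z))+\chi(s_\ell(z))^2\Big)^2.$$

Expanding the squares gives $Q_j(z)=\sum_{i=1}^Mc_{ji}e^{\eta\langle V_i,z\rangle}$, with $M=3+6|\mathcal L|$. The $c_{ji}$ are integers, and the $V_i$ are rational vectors that do not depend on $j$ or $\Gamma$.

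Let the $V_i$ be the follower's payoff columns. Let each leader action in mode $j$ earn $c_{ji}$ against follower action $i$. Her payoff is then exactly

$$x^\top Uy(z)=\frac{\sum_jx[j]\,Q_j(z)}{\sum_ie^{\eta\langle V_i,z\rangle}},$$

and the denominator lies in $[1/C,C]$.

If $\ell(z)>0$, the square belonging to $\ell$ is at least $\eta^2\ell(z)^2$. By the Cauchy–Schwarz and Jensen inequalities, round $t$ therefore pays at most $C\lambda(Z^t)^2-\Gamma F_t^2/C$. Also, $\sum_t\lambda(Z^t)^2\le b^2\sum_t\lambda(x^t)^2$.

For large $\Gamma$, inequality (2) with $p=2$ now bounds the total payoff by a constant. This holds for all constant plans and, in the NO case, for all plans. The original idle blank action, played constantly, earns exactly 0. So $\mathrm{Stat}=0$.

In the YES case, start from the plan of Lemma 10(ii). In each round, and for each test $\ell$ of the played mode, move blank mass onto $\ell^+$ or $\ell^-$ so that

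$$\chi(s_\ell(z^t))=\sqrt{\max\{0,-\chi(\ell(z^t))\}}.\tag{11}$$

These moves do not change the value of any test. We check that enough blank mass is available.

Equation (11) prescribes a value $s^*\in[0,1/\eta]$ for $s_\ell(z^t)$. The signed mass $\psi_t=x^t_{\ell^+}-x^t_{\ell^-}$ must therefore equal $b_ts^*/\kappa-\sum_{s=1}^{t-1}a_s\psi_{t-s}$. Only lags divisible by $m$ contribute, and their weights sum to less than $1/4$. By induction, $|\psi_t|\le2b/(\eta\kappa)\le1/(2|\mathcal L|)$. The total mass moved in a round is thus at most $1/2$.

Under (11), the square belonging to a satisfied test vanishes, and that of a violated test is at most $C\ell(z^t)^2$. Each late period therefore earns at least $\lambda_0^2/C-\Gamma C\zeta^2$, which is positive for small $\zeta$.

In both models, the game is rational, computable from the automaton, and of a size that does not depend on the automaton. The NO case gives $\mathrm{OPT}_H\le H\cdot\mathrm{Stat}+O(1)$, and the YES case gives $\liminf_H\mathrm{OPT}_H/H>\mathrm{Stat}$. Proposition 2 completes the proof. $\square$
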